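# Direct Loss Minimization Almost Everywhere: Compact Output Spaces and a Sharp Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor is judged by a task loss. Direct loss minimization trains it with the difference of two feature vectors, one from inference and one from loss-adjusted inference. The loss gradient theorem of McAllester, Hazan and Keshet says that this difference, averaged and rescaled, tends to the gradient of the expected loss. It assumes a finite output space and a density condition on the data. We remove both assumptions. For any compact output space, the expected loss is differentiable and the identity holds pointwise at almost every weight vector, under a moment condition on the Lipschitz constant $K$ of the loss relative to the features. For finitely many outputs with bounded features and losses, the condition is that $\log\log K$ be integrable at infinity. This threshold is sharp: under any weaker moment the rescaled update can diverge at almost every weight vector, even when the expected loss is smooth there. The theorem extends to scores computed by ReLU networks with an output bias.

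## 1 Introduction

Parsers, aligners and segmentation systems produce their answers by maximizing a score. The score has parameters, and one would like to choose them so that the maximizer is good by the standards of the task.

Let $\mathcal X$ be a set of inputs, $\mathcal Y$ a set of outputs, and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ a feature map. A weight vector $w\in\mathbb R^d$ defines the predictor

$$y_w(x)=\operatorname*{argmax}_{a\in\mathcal Y}s_w(x,a),\qquad s_w(x,a)=(w+f(x))^\top\phi(x,a).\tag{1}$$

Here $f:\mathcal X\to\mathbb R^d$ is a fixed measurable offset. The usual linear model has $f=0$, and in Section 4 the offset is the output of a network. Given a loss $L$ and a distribution $\rho$ on examples $(x,y)$, training seeks to minimize the risk

$$R(w)=\mathbb E\,[L(y,y_w(x))].\tag{2}$$

The integrand in (2) typically jumps as $w$ moves, so one cannot differentiate under the expectation. McAllester, Hazan and Keshet [11] nevertheless found a formula for $\nabla R$ that uses only two calls to an inference routine. They assume that $\mathcal Y$ is finite and that $w$ is in general position. In their proof, which is written out for two labels, general position means that a score difference has a bounded continuous conditional density. This is an assumption on the unknown distribution, and it may fail at every $w$.

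We prove the formula for all $w$ outside a Lebesgue null set. The distribution may be discrete, continuous or singular, and $\mathcal Y$ may be infinite. Differentiability of $R$ is part of the conclusion. What remains is a moment condition, and we show that its order of growth cannot be lowered.

## 2 Perceptron-Like Updates and Earlier Gradient Theorems

Loss-adjusted inference with weight $\epsilon\ne0$ computes

$$y_{\rm direct}=\operatorname*{argmax}_{a\in\mathcal Y}\ s_w(x,a)+\epsilon L(y,a).\tag{3}$$

The rule of [11] takes a stochastic descent step along

$$g_\epsilon(w)=\frac1\epsilon\,\mathbb E\,[\phi(x,y_{\rm direct})-\phi(x,y_w(x))].\tag{4}$$

Positive $\epsilon$ gives the away-from-worse rule and negative $\epsilon$ gives the toward-better rule. The loss gradient theorem asserts that

$$\nabla R(w)=\lim_{\epsilon\to0}g_\epsilon(w).\tag{5}$$

Song et al. [13] extend (5) to nonlinear scores, for finite $\mathcal Y$ and under regularity conditions. Lorberbom et al. [10] add Gumbel noise to the scores. The expected maximum in (3) is then smooth in $(w,\epsilon)$, and (5) for the randomized predictor becomes the symmetry of its Hessian. Cohen Indelman and Hazan [5] develop this approach and propose uniqueness of maximizers as the general position condition. Domke [6] gives a related perturbation formula for smooth marginal inference. Gupta and Huang [9] use finite differences of the optimal value as surrogate losses, and bound the error in the value of the risk under a smooth density assumption.

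We borrow from [10] the idea of working with the expected maximum. In our setting this function is convex but need not be smooth. Alexandrov's theorem makes it twice differentiable at almost every $(w,\epsilon)$, but (5) concerns the hyperplane $\epsilon=0$, which is a null set. Section 3.4 shows that the identity can in fact fail at almost every point of this hyperplane.

## 3 The Almost-Everywhere Loss Gradient Theorem

Let $\mathcal Y$ be a compact metric space, possibly finite. The functions $\phi(x,a)$ and $L(y,a)$ are measurable in the example and continuous in $a$. The loss is real-valued and may also depend on $x$. We assume $\mathbb E|L(y,a_0)|<\infty$ for some $a_0\in\mathcal Y$. Ties in (1) and (3) may be broken in any way that is measurable in the example.

For an example $\omega=(x,y)$, let

$$D=\max_{a,b}|\phi(x,a)-\phi(x,b)|,\qquad S=\max_{a,b}|L(y,a)-L(y,b)|,$$

and let $K$ be the least number in $[1,\infty)$ such that

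$$|L(y,a)-L(y,b)|\le K\,|\phi(x,a)-\phi(x,b)|\quad\text{for all }a,b\in\mathcal Y.\tag{6}$$

We assume that such a number exists almost surely. For finite $\mathcal Y$ this only says that outputs with equal features have equal losses.

**Theorem 1.** *Suppose that either*

1. *$\mathbb E\,[KD\,\log\log(16K)]<\infty$, or*
2. *$\mathcal Y$ is finite and $\mathbb E\,[(D+S)\log\log(16K)]<\infty$.*

*Then, for Lebesgue-almost every $w\in\mathbb R^d$, the risk is Fréchet differentiable at $w$ and*

$$\nabla_w\,\mathbb E\,[L(y,y_w(x))]=\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\,[\phi(x,y_{\rm direct})-\phi(x,y_w(x))].$$

Replacing $L$ by $-L$ exchanges the two signs of $\epsilon$, so in the proof we take $\epsilon>0$. We first control changes of the maximizer by a curvature measure. We then prove the theorem for bounded $K$, and finally sum over the dyadic ranges of $K$.

Write $B(w,r)$ for an open ball and $C$ for constants depending only on $d$. We use the following published facts.

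**(F1) Differentiation of measures** [3, 7]. If a Radon measure $\mu$ has absolutely continuous part with density $\gamma$, then $|\mu-\gamma(c)\,\mathrm{Leb}|(B(c,r))=o(r^d)$ as $r\to0$, for Lebesgue-almost every $c$. For a bounded Borel function, $\mu$-almost every point is a Lebesgue point with respect to $\mu$.

**(F2) The maximal inequality** of Hardy and Littlewood. The function $\mathcal M\mu(w)=\sup_{r>0} r^{-d}\mu(B(w,r))$ satisfies $\mathrm{Leb}\{\mathcal M\mu>t\}\le C\mu(\mathbb R^d)/t$.

**(F3) The theorems of Alexandrov** [7] **and Stepanov** [8, 3.1.9]. A convex function has a second-order Taylor expansion almost everywhere. Any function $R$ is differentiable at almost every point $w$ where $\limsup_{w'\to w}|R(w')-R(w)|/|w'-w|<\infty$.

**(F4) Convex compactness** [12]. A uniformly bounded sequence of convex functions on an open ball has a locally uniformly convergent subsequence. Along it, subgradients at points converging to an interior point $z$ are bounded, and their limit points are subgradients of the limit at $z$.

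**(F5) Structure of the Hessian.** Let $h:\mathbb R^d\to\mathbb R$ be convex. Its distributional Hessian is $M\nu$, where the Radon measure $\nu$ is its Laplacian and $M(u)$ is positive semidefinite with trace one. Let $\ell:\mathbb R^d\to\mathbb R$ be Lipschitz. At $\nu$-almost every $u$, one of the following holds:

- The subdifferential $\partial h(u)$ is a nondegenerate segment.
- The function $h$ is differentiable at $u$, and the restriction of $\ell$ to $\nabla h(u)+\operatorname{range}M(u)$ is differentiable at $\nabla h(u)$.

Indeed, the set where $\dim\partial h\ge2$ is $\mathcal H^{d-1}$-null [1], hence $\nu$-null [3, Lemma 3.76]. The assertion about $\ell$ is the differentiability part of the Ambrosio–Dal Maso chain rule [2], applied to the locally BV map $\nabla h$; see also [4].

### 3.1 Inference and the Curvature Measure

Subtracting $\phi(x,a_0)$ and $L(y,a_0)$ affects neither side of (5), so assume both are zero. Fix an example and put $P=\phi(x,\mathcal Y)$. By (6), $L(y,a)=\ell(\phi(x,a))$ for a $K$-Lipschitz function $\ell$ on $P$, which we extend to $\mathbb R^d$ with the same constant. Set $\sigma(p)=f(x)^\top p-\max_{p'\in P}f(x)^\top p'$ and

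$$F(w,\epsilon)=\max_{p\in P}\ [\,w^\top p+\sigma(p)+\epsilon\ell(p)\,],\qquad h(w)=F(w,0).\tag{7}$$

The maximizers in (7) are the feature vectors of the maximizers in (3), and $\partial h(w)$ is the convex hull of the maximizers at $\epsilon=0$. Also, $|F(w,\epsilon)|\le D|w|+\epsilon S$ is integrable.

Let $\nu$ be the Laplacian of $h$. It depends measurably on $\omega$, because $\int\chi\,d\nu=\int h\,\Delta\chi$ for test functions $\chi$. Let $\operatorname{osc}(w,r)$ be the diameter of $\partial h(\bar B(w,r))$.

**Lemma 1.** *For all $w$, all $r,\epsilon>0$ and all $\kappa\ge K$:*

*(a) $\nu(B(w,r))\le CDr^{d-1}$.*

*(b) $\operatorname{osc}(w,r)\le Cr^{1-d}\nu(B(w,2r))$.*

*(c) If $p_0$ attains $F(w,0)$ and $p_1$ attains $F(w,\epsilon)$, then*
$$|p_1-p_0|\le2\operatorname{osc}(w,2\kappa\epsilon)\le C(\kappa\epsilon)^{1-d}\nu(B(w,4\kappa\epsilon)).$$

*Proof.* For (a), take a cutoff $\chi\ge0$ equal to one on $B(w,r)$, supported in $B(w,2r)$, with $|\nabla\chi|\le C/r$. Then $\int\chi\,d\nu=-\int\nabla\chi^\top\nabla h$, and $|\nabla h|\le D$.

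For (b), apply the Poincaré inequality first to $\nabla h$ and then to $h$ minus a linear function. This gives an affine function $A$ with
$$\int_{B(w,2r)}|h-A|\le Cr^2\nu(B(w,2r)).$$
The subgradients of the convex function $h-A$ on $\bar B(w,r)$ are bounded by $Cr^{-d-1}$ times this integral [7, Section 6.3].

For (c), suppose $p_1\ne p_0$. Put $e=(p_1-p_0)/|p_1-p_0|$ and $t(p)=w^\top p+\sigma(p)$. Let $p'$ attain $h(w+2\kappa\epsilon e)$. Optimality of $p_1$ and $p_0$ gives
$$t(p_1)\ge t(p_0)-\kappa\epsilon|p_1-p_0|\ge t(p')-\kappa\epsilon|p_1-p_0|.$$
Optimality of $p'$ then gives
$$2\kappa\epsilon\,e^\top(p'-p_0)\ge t(p_1)-t(p')+2\kappa\epsilon|p_1-p_0|\ge\kappa\epsilon|p_1-p_0|.$$
Thus $|p_1-p_0|\le2|p'-p_0|$, and (b) finishes the proof. $\square$

For a measurable set $Z$ of pairs $(\omega,u)$, define
$$\bar\nu_Z(B)=\mathbb E\,[\nu\{u\in B:(\omega,u)\in Z\}].$$
This is a Radon measure by Lemma 1(a). Let $\gamma_Z$ be the density of its absolutely continuous part. We omit $Z$ when it is the whole space, and we identify an event with its product with $\mathbb R^d$. If sets $Z_n$ decrease to a set $Z$ with $\bar\nu_Z=0$, then

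$$\gamma_{Z_n}\to0\quad\text{almost everywhere},\tag{8}$$

since these densities decrease and their integrals over each ball tend to zero.

### 3.2 The Case of Bounded $K$

Suppose that $K$ is bounded and $\mathbb ED<\infty$. After rescaling $L$ and $\epsilon$, we may take $K=1$. Define the second-order remainder

$$q_\epsilon(w)=\epsilon^{-2}\,[F(w,\epsilon)-h(w)-\epsilon\ell(\nabla h(w))],$$

and set it to zero where $h$ is not differentiable. Since $\epsilon\ell(p_0)\le F(w,\epsilon)-h(w)\le\epsilon\ell(p_1)$, Lemma 1(c) gives

$$0\le q_\epsilon(w)\le\min\{D/\epsilon,\ C\epsilon^{-d}\nu(B(w,4\epsilon))\}.\tag{9}$$

The mean of $q_\epsilon$ need not tend to zero. We will show that it becomes constant across a typical ball of radius $\epsilon$, so that it contributes nothing to the gradient.

For $r=1,2$, let $\mathcal T_r$ consist of the continuous functions with compact support in $B(0,r)$, integral zero, and supremum norm at most $r$. Both classes are separable in that norm. Fix $\psi\in\mathcal T_1$. For $\Psi\in\mathcal T_2$, put

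$$I(c,\epsilon)=\int\psi\Big(\frac{w-c}\epsilon\Big)q_\epsilon(w)\,dw,\qquad I_\Psi(c,\epsilon)=\int\Psi\Big(\frac{w-c}\epsilon\Big)\,d\nu(w).$$

Both quantities are bounded in absolute value by $C\nu(B(c,5\epsilon))$. The next lemma says that, for one example and at small scales, $I$ acts as a linear functional of $\nu$ with a kernel of mean zero.

**Lemma 2.** *Fix an example. For $\nu$-almost every $u$ there is $\Psi\in\mathcal T_2$ such that, as $\epsilon\to0$,*
$$\sup_{|c-u|<5\epsilon}|I(c,\epsilon)-I_\Psi(c,\epsilon)|=o\big(\nu(B(u,20\epsilon))\big).$$

*Proof.* We may assume that $u$ lies in the support of $\nu$, is a $\nu$-Lebesgue point of $M$, and satisfies one of the alternatives in (F5).

**Case 1: $\partial h(u)=[p_-,p_+]$.** Write $p_+-p_-=\lambda n$ with $\lambda>0$ and $|n|=1$. The set $T$ of maximizers at $u$ lies in this segment and contains its endpoints. By Danskin's formula for the directional derivative of a maximum, for $s\in\{0,1\}$,
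$$\frac{F(u+\epsilon z,s\epsilon)-h(u)}\epsilon\longrightarrow\max_{p\in T}\,[z^\top p+s\ell(p)].$$
When $\pm n^\top z>0$, the maximizers for $h(u+\epsilon z)$ tend to $p_\pm$. Indeed, their limit points lie in $T$ and, by monotonicity of $\partial h$, maximize $z^\top p$ over $T$. By (9) and bounded convergence, $\epsilon q_\epsilon(u+\epsilon z)\to Q(n^\top z)$ in $L^1_{\rm loc}$, where
$$Q(t)=\max_{p\in T}\,[\ell(p)-\ell(p_\pm)-|t|\,|p-p_\pm|]\qquad(\pm t>0).$$
As $\ell$ is 1-Lipschitz, $0\le Q\le\lambda$, and $Q(t)=0$ for $|t|\ge1$. Hence
$$\Psi(z)=\lambda^{-1}\int_{-1}^1\psi(z+tn)Q(t)\,dt$$
belongs to $\mathcal T_2$.

The measures $B\mapsto\epsilon^{1-d}\nu(u+\epsilon B)$ are the Laplacians of $(h(u+\epsilon z)-h(u))/\epsilon$. They therefore converge weakly to the Laplacian of $\max(z^\top p_-,z^\top p_+)$, which is $\lambda$ times surface measure on $n^\perp$. The translates $\Psi(\cdot-\zeta)$ with $|\zeta|\le5$ form a compact family. So, uniformly in such $\zeta$,
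$$\epsilon^{1-d}I(u+\epsilon\zeta,\epsilon)\to\int\psi(z-\zeta)Q(n^\top z)\,dz,$$
$$\epsilon^{1-d}I_\Psi(u+\epsilon\zeta,\epsilon)\to\lambda\int_{n^\perp}\Psi(z-\zeta)\,d\mathcal H^{d-1}(z).$$
The two limits agree by Fubini's theorem. Lemma 1(b) gives $\lambda\epsilon^{d-1}\le C\nu(B(u,20\epsilon))$, which completes this case.

**Case 2: $h$ is differentiable at $u$.** Put $p_*=\nabla h(u)$ and $V=\operatorname{range}M(u)$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and set
$$m_\epsilon=\epsilon^{1-d}\nu(B(u,20\epsilon))>0.$$
Let $v\in V$ be the gradient at $p_*$ of the restriction of $\ell$ to $p_*+V$. Then $|v|\le1$. Put $\beta=\ell(p_*)-v^\top p_*$.

The quantity $\operatorname{osc}(u,10\epsilon)$ tends to zero and is at most $Cm_\epsilon$. Comparing $p$ with its projection onto $p_*+V$ therefore gives

$$|\ell(p)-\beta-v^\top p|\le|\Pi(p-p_*)|+o(m_\epsilon),\tag{10}$$

uniformly for $|p-p_*|\le3\operatorname{osc}(u,10\epsilon)$. We claim also that

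$$\sup\{|\Pi(p-p_*)|:p\in\partial h(\bar B(u,8\epsilon))\}=o(m_\epsilon).\tag{11}$$

To prove this, consider
$$H_\epsilon(z)=\frac{h(u+\epsilon z)-h(u)-\epsilon z^\top p_*}{\epsilon m_\epsilon}.$$
These functions are convex, nonnegative, zero at the origin, and $C$-Lipschitz on $B(0,10)$. Since $\Pi M(u)=0$, the total variation of $\Pi\nabla H_\epsilon$ on this ball is at most
$$\frac1{\nu(B(u,20\epsilon))}\int_{B(u,20\epsilon)}|M-M(u)|\,d\nu\longrightarrow0.$$
Thus $\Pi\nabla H$ is constant for every subsequential limit $H$. The constant is zero because $H$ has a minimum at the origin. All subgradients of $H$ in $B(0,10)$ therefore lie in $V$, and (F4) gives (11).

We next show that, uniformly for $w\in B(u,6\epsilon)$,

$$F(w,\epsilon)=h(w+\epsilon v)+\epsilon\beta+o(\epsilon m_\epsilon).\tag{12}$$

For the lower bound, insert a maximizer for $h(w+\epsilon v)$ into (7) and use (10) and (11). For the upper bound, let $p_1$ attain $F(w,\epsilon)$. Lemma 1(c) shows that (10) applies to $p_1$. Choose $\xi\in V^\perp$ with $|\xi|\le1$ and $\xi^\top(p_1-p_*)=|\Pi(p_1-p_*)|$. For $p'\in\partial h(w+\epsilon v+\epsilon\xi)$,
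$$\begin{aligned}F(w,\epsilon)&\le h(w+\epsilon v+\epsilon\xi)-\epsilon\xi^\top p_*+\epsilon\beta+o(\epsilon m_\epsilon)\\&\le h(w+\epsilon v)+\epsilon\xi^\top(p'-p_*)+\epsilon\beta+o(\epsilon m_\epsilon).\end{aligned}$$
By (11), $\xi^\top(p'-p_*)=o(m_\epsilon)$. This proves (12).

Now apply (10) and (11) to $p=\nabla h(w)$. Together with (12), they give, uniformly for almost every $w\in B(u,6\epsilon)$,
$$q_\epsilon(w)=\epsilon^{-2}[h(w+\epsilon v)-h(w)-\epsilon v^\top\nabla h(w)]+o(m_\epsilon/\epsilon).$$
Integrate against $\psi((w-c)/\epsilon)$. Taylor's formula with integral remainder, which extends to $h$ by mollification, yields
$$I(c,\epsilon)=\int\left[\int_0^1(1-t)\,\psi\Big(\frac{w-c}\epsilon-tv\Big)dt\right]v^\top M(w)v\,d\nu(w)+o(\epsilon^{d-1}m_\epsilon).$$
Since $u$ is a Lebesgue point, replacing $M(w)$ by $M(u)$ costs $o(\nu(B(u,20\epsilon)))$, uniformly in $c$. The lemma follows with
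$$\Psi(z)=v^\top M(u)v\int_0^1(1-t)\psi(z-tv)\,dt\in\mathcal T_2.\qquad\square$$

The kernel in Lemma 2 depends on the example and on the point. Its integral is always zero, and this is enough when we average over examples.

**Lemma 3.** *For almost every $c$, we have $\epsilon^{-d}\,\mathbb E[I(c,\epsilon)]\to0$.*

*Proof.* By (9) and dominated convergence, $\mathbb E[I(c,\epsilon)]$ is continuous in $\epsilon>0$. We may therefore restrict $\epsilon$ to the rationals.

Fix $\delta>0$ and a dense sequence $\Psi_1,\Psi_2,\dots$ in $\mathcal T_2$. Let $j(\omega,u)$ be the least $j$ such that, for all sufficiently small $\epsilon$,

$$\sup_{|c-u|<5\epsilon}|I(c,\epsilon)-I_{\Psi_j}(c,\epsilon)|\le\delta\,\nu(B(u,20\epsilon)).\tag{13}$$

Set $j(\omega,u)=\infty$ if there is no such index. This function is measurable, because the supremum can be taken over rational $c$. By Lemma 2 it is finite for $\nu$-almost every $u$. Applying (F1) to the indicators of its level sets shows that, for $\nu$-almost every $u$ and all sufficiently small $\epsilon$,

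$$\nu\{u'\in B(u,20\epsilon):j(\omega,u')\ne j(\omega,u)\}\le\delta\,\nu(B(u,20\epsilon)).\tag{14}$$

Call $(\omega,u)$ *$n$-regular* if $j(\omega,u)\le n$ and both (13), with this index, and (14) hold for all $\epsilon<1/n$. Let $Z_n$ be the set of pairs that are not $n$-regular. Then (8) applies to $Z_n$. Define
$$T_n(c,\epsilon)=\sum_{j\le n}\int_{\{u':\,j(\omega,u')=j\}}\Psi_j\Big(\frac{u'-c}\epsilon\Big)d\nu(u').$$

Take $\epsilon<1/n$. If $B(c,5\epsilon)$ contains a point $u$ with $(\omega,u)$ $n$-regular, then (13), (14) and $|\Psi_j|\le2$ give
$$|I-T_n|\le5\delta\,\nu(B(u,20\epsilon))\le5\delta\,\nu(B(c,25\epsilon)).$$
Otherwise $\{\omega\}\times B(c,5\epsilon)\subset Z_n$, and we use $|I|+|T_n|\le C\nu(B(c,5\epsilon))$. Taking expectations,
$$|\mathbb E I|\le|\mathbb E T_n|+5\delta\,\bar\nu(B(c,25\epsilon))+C\bar\nu_{Z_n}(B(c,5\epsilon)).$$

The quantity $\mathbb E T_n$ is a finite sum of integrals of rescaled mean-zero kernels against fixed Radon measures. By (F1), it is $o(\epsilon^d)$ for almost every $c$. Hence, almost everywhere,
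$$\limsup_{\epsilon\to0}\epsilon^{-d}|\mathbb E I(c,\epsilon)|\le C\delta\gamma(c)+C\gamma_{Z_n}(c).$$
Let $n\to\infty$, and then let $\delta\to0$ along a sequence. $\square$

We can now prove Theorem 1 for bounded $K$. With $r=|w'-w|$, Lemma 1(b) gives
$$|R(w')-R(w)|\le Cr^{1-d}\bar\nu(B(w,2r)).$$
By (F1) and Stepanov's theorem, $R$ is differentiable almost everywhere.

Let $G(w,\epsilon)=\mathbb E[F(w,\epsilon)]$. Almost every $c$ has all of the following properties:

- The risk $R$ is differentiable at $c$.
- We have $\bar\nu(B(c,r))=O(r^d)$ as $r\to0$.
- The conclusion of Lemma 3 holds for a countable dense set of $\psi\in\mathcal T_1$.
- There is an expansion $G(c+z,0)=G(c,0)+z^\top\bar p+\frac12z^\top Az+o(|z|^2)$.

Fix such a point. The mean of a maximizer in (7) is a subgradient of $G(\cdot,\epsilon)$. Thus $\bar p=\mathbb E[\phi(x,y_c(x))]$, and $g_\epsilon(c)$ is a subgradient at $z=0$ of the convex function
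$$G_\epsilon(z)=\epsilon^{-2}\,[G(c+\epsilon z,\epsilon)-G(c,0)-\epsilon z^\top\bar p-\epsilon R(c)].$$
By Fubini's theorem, $\mathbb E[\ell(\nabla h(w))]=R(w)$ for almost every $w$. So, for almost every $z\in B(0,1)$ and with a uniform error term,
$$G_\epsilon(z)=\tfrac12z^\top Az+z^\top\nabla R(c)+\mathbb E[q_\epsilon(c+\epsilon z)]+o(1).$$

By (9) and continuity, the $G_\epsilon$ are uniformly bounded on this ball for small $\epsilon$. Let $G_0$ be any subsequential limit. Lemma 3 shows that
$$G_0(z)-\tfrac12z^\top Az-z^\top\nabla R(c)$$
is orthogonal to all of $\mathcal T_1$, and is therefore constant. The only subgradient of $G_0$ at the origin is then $\nabla R(c)$. By (F4), $g_\epsilon(c)\to\nabla R(c)$.

### 3.3 The General Case

We need to add infinitely many maximal functions. The following lemma is a local form of a summation lemma of Stein and Weiss [14].

**Lemma 4.** *Suppose that countably many measures satisfy $\mu_i(B(w,r))\le\alpha_ir^{d-1}$ for all balls, and that $\sum_i\alpha_i(1+\log^+(1/\alpha_i))<\infty$. Then $\sum_i\mathcal M\mu_i<\infty$ almost everywhere.*

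*Proof.* Fix a unit ball $B$. For $w\in B$, radii above one contribute at most $\alpha_i$ to $\mathcal M\mu_i(w)$. Smaller radii involve only the restriction of $\mu_i$ to the doubled ball, whose mass is at most $C\alpha_i$. By (F2),
$$\mathrm{Leb}\{w\in B:\mathcal M\mu_i(w)>t\}\le C\min(1,\alpha_i/t).$$
Thus each $\mathcal M\mu_i$ is finite almost everywhere. Integrating over $0<t<1$ gives
$$\int_B\min(1,\mathcal M\mu_i)\le C\alpha_i(1+\log^+(1/\alpha_i)).$$
Hence $\sum_i\min(1,\mathcal M\mu_i)$ is finite almost everywhere in $B$. At such points only finitely many terms are truncated, and the claim follows. $\square$

Let $\Omega_k=\{2^{k-1}\le K<2^k\}$ for $k\ge1$. We will find functions $U_k$ with $\sum_kU_k<\infty$ almost everywhere such that

$$\begin{aligned}\mathbb E\big[|\phi(x,y_{\rm direct})-\phi(x,y_w(x))|\,\mathbf 1_{\Omega_k}\big]&\le C\epsilon\,U_k(w),\\ \mathbb E\big[|L(y,y_{w'}(x))-L(y,y_w(x))|\,\mathbf 1_{\Omega_k}\big]&\le Cr\,U_k(w)\end{aligned}\tag{15}$$

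whenever $|w'-w|\le r$. Here $w'$ may depend on the example. To check summability we use

$$\alpha\log^+(1/\alpha)\le6\alpha\log k+k^{-3}.\tag{16}$$

This is immediate for $\alpha\ge k^{-6}$, and otherwise follows from $\alpha\log(1/\alpha)\le\sqrt\alpha$. Note also that $1+\log k\le C\log\log(16K)$ on $\Omega_k$.

*Under hypothesis 1,* take $\mu_k=2^k\bar\nu_{\Omega_k}$ and $U_k=\mathcal M\mu_k$. Lemma 1(b) and (c), with $\kappa=2^k$, give (15). Lemma 1(a) allows $\alpha_k=C\,\mathbb E[KD\,\mathbf 1_{\Omega_k}]$. The hypothesis gives $\sum_k\alpha_k(1+\log k)<\infty$, so (16) and Lemma 4 apply.

*Under hypothesis 2,* let $\nu^{ab}$, $K^{ab}$ and $D^{ab}$ refer to the problem with output set $\{a,b\}$. Then $K^{ab}\le K$ and $K^{ab}D^{ab}\le D+S$. For $1\le j\le k$, put
$$\Omega^{ab}_{kj}=\Omega_k\cap\{2^{j-1}\le K^{ab}<2^j\},\qquad\mu^{ab}_{kj}=2^j\,\mathbb E\big[\nu^{ab}\mathbf 1_{\Omega^{ab}_{kj}}\big],$$
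and let $U_k=\sum_{a,b}\sum_{j\le k}\mathcal M\mu^{ab}_{kj}$.

If the two outputs compared in (15) are $a$ and $b$, they remain maximizers when the output set is restricted to $\{a,b\}$. Applying Lemma 1 to that problem and summing over pairs proves (15). We may take $\alpha^{ab}_{kj}=C\,\mathbb E[(D+S)\mathbf 1_{\Omega^{ab}_{kj}}]$, and the hypothesis gives $\sum\alpha^{ab}_{kj}(1+\log k)<\infty$. There are at most $k|\mathcal Y|^2$ terms for each $k$, so the terms $k^{-3}$ in (16) are also summable. Lemma 4 again applies.

Finally, let $R_k$ and $g^k_\epsilon$ be the contributions of $\Omega_k$ to $R$ and $g_\epsilon$. By Section 3.2, at almost every $w$ each $R_k$ is differentiable and $g_\epsilon^k(w)\to\nabla R_k(w)$. By (15), both $|g_\epsilon^k(w)|$ and
$$\frac{|R_k(w')-R_k(w)-(w'-w)^\top\nabla R_k(w)|}{|w'-w|}$$
are at most $CU_k(w)$. Dominated convergence for series shows that $R$ is differentiable at almost every $w$, with
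$$\nabla R(w)=\sum_k\nabla R_k(w)=\lim_{\epsilon\to0}g_\epsilon(w).$$
This proves Theorem 1. $\square$

### 3.4 The Moment Assumption

For finite $\mathcal Y$ with bounded features and losses, Theorem 1 requires only $\mathbb E[\log\log(16K)]<\infty$. This is much weaker than a bounded density assumption. If the variables $w^\top(\phi(x,a)-\phi(x,b))$, $a\ne b$, have bounded densities at even one $w$, then already $\Pr(K>t)=O(1/t)$. Nevertheless, the double logarithm cannot be replaced by anything of smaller order.

**Theorem 2.** *Let $\Phi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\Phi(t)/\log\log t=0$. There is a binary problem with $d=2$, $f=0$ and 0-1 loss such that:*

- *The input has a density, $|\phi|\le1$, $KD=1$, and $\mathbb E[\Phi(K)]<\infty$.*
- *The risk is real-analytic on $\{w_2\ne0\}$.*
- *For almost every $w$, $\limsup|g_\epsilon(w)|=\infty$ as $\epsilon\to0$ from either side.*

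*Proof.* Take $\mathcal Y=\{0,1\}$, reference label $y=0$, and $\phi(x,a)=ax$. The risk depends only on the direction of $x$. We choose the length of $x$ so that inputs at many different angles from the decision boundary all contribute to $g_\epsilon$ at a single value of $\epsilon$.

Let $b_l(t)=\lfloor2^lt\rfloor\bmod2$ be the $l$-th binary digit of $t$. For an integer $N\ge1$, with $n=2^N$, define
$$k_N(t)=\sum_{i=0}^{N-1}2^i\,b_{n-2^i}(t)\in\{0,\dots,n-1\}.$$
The assumptions on $\Phi$ let us choose $N_1<N_2<\cdots$ with $\Phi(2^{2^{N_s}})\le4^{-s}N_s$. In particular $N_s\ge4^s$. Draw independently a standard Gaussian $t$, a uniform variable $\eta\in[1/2,1]$, and an integer $N$ with $\Pr(N=N_s)=c_02^s/N_s$, where $c_0$ is the normalizing constant. Set
$$x=\eta\,2^{-k_N(t)}\,\frac{(1,-t)}{\sqrt{1+t^2}}.$$

Then $x$ has a density, $D=|x|\le1$, and $K=1/|x|\le2^{2^N}$. Therefore $\mathbb E[\Phi(K)]\le c_0\sum_s2^{-s}$. For $w_2\ne0$ the risk is $\Pr(t<w_1/|w_2|)$, which is analytic.

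Fix $w$ with $w_2\ne0$, fix the sign of $\epsilon$, and put $u=w_1/w_2$. We have
$$g_\epsilon(w)=|\epsilon|^{-1}\,\mathbb E\big[x\,\mathbf 1\{w^\top x\text{ lies between }0\text{ and }-\epsilon\}\big].$$
The first coordinate of $x$ is positive, so discarding examples gives a lower bound on the first coordinate of $g_\epsilon$. Keep only the event $N=N_s$. Write $k=k_{N_s}$ and $n=2^{N_s}$, and choose
$$|\epsilon|=|w_2|\,2^{-n-k(u)}.$$

For $0\le m<n$, let $I_m$ be the open interval of length $2^{m-n}$ with endpoint $u$, on the side where $w_2(u-t)$ has the sign of $-\epsilon$. If $t\in I_m$ and $k(t)=k(u)+m$, the indicator equals one and
$$\frac{x_1}{|\epsilon|}\ge\frac{2^{n-m}}{2|w_2|\sqrt{1+t^2}}.$$
These events are disjoint for different $m$, and all have $|t-u|\le1$. Hence, for a constant $c(w)>0$ independent of $s$,

$$|g_\epsilon(w)|\ge c(w)\,\frac{2^s}{N_s}\sum_{m=0}^{n-1}2^{n-m}\,\mathrm{Leb}\{t\in I_m:k(t)=k(u)+m\}.\tag{17}$$

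Call an even integer $j$ with $4\le j<N_s$ *good* if, with $l=n-2^j$,
$$b_{l+1}(u)=0,\qquad b_{l+2}(u)=1,\qquad b_{n-2^{j-1}}(u)=b_{n-2^{j-2}}(u)=0.$$
Let $j$ be good, and take $2^{j-1}+2\le m\le3\cdot2^{j-2}$.

The first two conditions put $u$ in the second quarter of its dyadic interval of length $2^{-l}$. Since $m\le2^j-2$, the interval $I_m$ stays inside that dyadic interval. Thus $\lfloor k(t)/2^j\rfloor=\lfloor k(u)/2^j\rfloor$ on $I_m$. The last two conditions give $k(u)\bmod2^j<2^{j-2}$, so $k(u)+m$ has this same quotient.

The interval $I_m$ contains, up to endpoints, a dyadic interval of length $2^{m-n-1}$. Under the uniform distribution on that interval, the digits in positions $n-m+2$ and beyond are independent and unbiased. These include the positions $n-2^i$ for all $i<j$. So $k(t)=k(u)+m$ on a fraction $2^{-j}$ of that interval, and the $m$-th term of the sum in (17) is at least $2^{-j-1}$.

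There are $2^{j-2}-1\ge2^{j-3}$ such values of $m$, and their ranges are disjoint for different $j$. Each good $j$ therefore contributes at least $1/16$ to the sum.

For $u$ uniform on an interval between consecutive integers, each eligible $j$ is good with probability $1/16$. These events are independent, since they involve disjoint sets of digits. By Hoeffding's inequality and the Borel–Cantelli lemma, almost every $u$ has at least $N_s/40$ good integers for all large $s$. For such $u$, (17) gives $|g_\epsilon(w)|\ge c(w)2^s/640$ along a sequence $\epsilon\to0$. The exceptional values of $u$ correspond to a null set of $w$. $\square$

In this example both maximizers are almost surely unique for each $w\ne0$ and each $\epsilon$. Almost sure uniqueness is therefore not sufficient for (5), even together with a smooth risk.

For infinite $\mathcal Y$, the Lipschitz condition (6) cannot be relaxed to a Hölder condition. Let $\mathcal Y$ be the unit circle and $\phi(x,a)=a$. Let the loss be Takagi's function of the normalized angle, which is Hölder of every order below one and nowhere differentiable. The risk is this function evaluated at $w/|w|$, so it has no gradient anywhere.

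For finite $\mathcal Y$, outputs with equal features but different losses can also be handled. Replace the loss of each output by the largest loss among outputs sharing its features. This leaves $g_\epsilon$ unchanged for $\epsilon>0$. If the modified loss satisfies the moment condition, Theorem 1 gives the limit from the right, provided that inference breaks these ties toward larger loss.

## 4 Extensions: Neural Scores, Approximate Inference and Latent Structure

Often a network computes potentials that are passed to a solver. The score is then
$$s_{w,\theta}(x,a)=(w+f_\theta(x))^\top\phi(x,a),$$
where $w$ is the output bias and the finite-dimensional vector $\theta$ holds the other parameters. A generic bias is enough to obtain the gradient in all parameters.

**Theorem 3.** *Assume either hypothesis of Theorem 1 and fix $\theta$. Suppose that $\theta'\mapsto f_{\theta'}(x)$ is Lipschitz on a neighborhood of $\theta$, uniformly in $x$, and is almost surely differentiable at $\theta$. Then, for almost every $w$, the risk is jointly Fréchet differentiable at $(w,\theta)$ and*
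$$\nabla_{w,\theta}R=\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\big[\nabla_{w,\theta}\,s_{w,\theta}(x,y_{\rm direct})-\nabla_{w,\theta}\,s_{w,\theta}(x,y_{w,\theta}(x))\big],$$
*where the score is differentiated with the output held fixed.*

*Proof.* Use the notation of Section 3 with $f=f_\theta$ and $\epsilon>0$. Moving $(w,\theta)$ by $\tau$ is equivalent to moving $w$ by a vector $\Delta_\tau(x)$ that does not depend on $w$. For some constant $\Lambda$ and all small $\tau$, we have $|\Delta_\tau|\le\Lambda|\tau|$. Almost surely $\Delta_\tau=J(x)\tau+o(|\tau|)$, with $\|J\|\le\Lambda$. The expression under the limit is
$$\tilde g_\epsilon=\epsilon^{-1}\mathbb E[J^\top(p_1-p_0)].$$
The bounds (15), multiplied by $\Lambda$, dominate the contributions of $\Omega_k$ to $\tilde g_\epsilon$ and to the difference quotients of the risk. As in Section 3.3, it suffices to treat one $\Omega_k$. After rescaling, assume $K=1$.

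Fix $\delta>0$. Partition the examples into finitely many events $E_i$ on which $\|J-J_i\|\le\delta$, for constant matrices with $\|J_i\|\le\Lambda$. Let $R^i(w)$ be the contribution of $E_i$ to the risk at the fixed $\theta$. Theorem 1 applies to each $R^i$. Put
$$b_\delta=\sum_iJ_i^\top\nabla R^i(w).$$
Theorem 1, Lemma 1(c) and (F1) give, for almost every $w$,

$$\limsup_{\epsilon\to0}|\tilde g_\epsilon-b_\delta|\le C\delta\gamma(w).\tag{18}$$

Let $Z_n$ be the event that $|\Delta_\tau-J\tau|>\delta|\tau|$ for some $|\tau|<1/n$, with $n$ large. These events decrease to a null event. On $E_i\setminus Z_n$, for $|\tau|<1/n$, the points $w+\Delta_\tau$ and $w+J_i\tau$ are within $2\delta|\tau|$ of each other. On $Z_n$ both still lie in $\bar B(w,\Lambda|\tau|)$. By Lemma 1(b),
$$\begin{aligned}\Big|R((w,\theta)+\tau)-\sum_iR^i(w+J_i\tau)\Big|\le{}&C(\delta|\tau|)^{1-d}\sum_i\bar\nu_{E_i}\big(B(w+J_i\tau,4\delta|\tau|)\big)\\&+C(\Lambda|\tau|)^{1-d}\,\bar\nu_{Z_n}\big(B(w,2\Lambda|\tau|)\big).\end{aligned}$$
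All these balls lie within $O(|\tau|)$ of $w$. By (F1), for almost every $w$ the right side is at most
$$C|\tau|\,\big(\delta\gamma(w)+\Lambda\gamma_{Z_n}(w)\big)+o(|\tau|).$$
Use differentiability of the $R^i$, and let $n\to\infty$ using (8). This gives

$$\limsup_{\tau\to0}\frac{|R((w,\theta)+\tau)-R(w,\theta)-b_\delta^\top\tau|}{|\tau|}\le C\delta\gamma(w).\tag{19}$$

For almost every $w$, both (18) and (19) hold along a fixed sequence $\delta\to0$. By (18), $|b_\delta-b_{\delta'}|\le C(\delta+\delta')\gamma(w)$, so $b_\delta$ converges to a vector $b$. Then (19) identifies $b$ as the gradient, and (18) gives $\tilde g_\epsilon\to b$. $\square$

For a ReLU network with bounded inputs, the assumptions on $f_\theta$ hold at almost every $\theta$, by the theorems of Rademacher and Fubini. Suppose also that $\mathcal Y$ is finite, the loss is bounded, and $\phi$ is an indicator vector of parts that determines the output. Then $K$ and $D$ are bounded, so Theorem 3 holds for *every* distribution on bounded inputs. In [10] the identity is obtained after averaging over a random additive bias. Here it holds at almost every fixed value of the bias.

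Approximate inference replaces $\mathcal Y$ by a relaxed set of pseudo-marginals. The extension in [11] requires this set to be finite, for example the vertices of a polytope. Theorems 1 and 3 allow any compact relaxation, including a semidefinite relaxation with infinitely many extreme points. If the feature vector is the pseudo-marginal vector and the loss is linear in it with bounded coefficients, as for Hamming loss, then $K$ and $D$ are again bounded.

Latent structure is covered by taking the output to be a pair consisting of a label and a hidden variable in a compact space. Condition (6) and the moment condition are then imposed on these pairs.

## 5 Open Problems and Discussion

Theorem 1 replaces the finiteness and density assumptions of the loss gradient theorem by a moment condition, and Theorem 2 shows that the double logarithm in that condition is of the right order. The obstruction is the presence of feature differences at very many scales with comparable differences in loss.

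Our results hold almost everywhere and do not certify a prescribed $w$. Some exceptional set is unavoidable, since an atom of $\rho$ can make the risk discontinuous. It would be useful to know how small this set is under intermediate assumptions on the data.

The gradient also need not describe all the variation of the risk. When both $\mathcal Y$ and the support of $\rho$ are finite, the two sides of (5) vanish almost everywhere and the risk changes only by jumps. A convergence analysis of the training iteration must account for this singular part, and we do not give one.

Finally, Theorem 3 relies on an additive output bias. We leave open a pointwise theorem of the same generality for the arbitrary nonlinear scores of [13].
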